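\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{O}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{No Oracle-Efficient Algorithm Is Minimax Optimal\\ for Sparse Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $s$-sparse linear bandits on a fixed action set in dimension $d$, regret of order $\sqrt{sdT}$ is always achievable, and regret of order $(sT)^{2/3}$ is achievable when a good exploratory distribution exists. We prove that neither rate can be reached with polynomially many calls to a linear optimization oracle, even if all other computation is free. This is in contrast with the dense problem, whose minimax rate $d\sqrt T$ can be reached in polynomial time. For every sparsity level that is polynomial in $d$, we show that oracle-efficient algorithms suffer regret $\widetilde\Omega(\sqrt{\min\{s^{1.02},d\}\,dT})$. The bound uses no complexity assumption. It is tight for $s\ge d^{0.99}$, where sparsity lowers the minimax regret by a polynomial factor but is of no use to an oracle-efficient learner. The hard instances come from tensors of low rank and small spectral norm. The same method shows that an oracle-efficient algorithm with regret $s^{3/4-\varepsilon}\sqrt{dT}$ would force the exponent of matrix multiplication to exceed two. In the data-poor regime, we show that oracle-efficient algorithms have linear regret up to $T=sd$, and that dimension-free regret is NP-hard even when the oracle runs in polynomial time.
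\end{abstract}

\section{Introduction}

The action set of a linear bandit is often far too large to list. The usual remedy is to access it only by maximizing linear functions over it, which the learner would have to do even if it knew the reward parameter. For a fixed action set and an unstructured parameter, this restriction costs nothing: the minimax regret is of order $d\sqrt T$ \citep{dani08}, and polynomial-time algorithms attain it up to logarithmic factors \citep{bubeck15,hazankarnin16}.

When the parameter has only $s$ nonzero coordinates, the statistical theory is equally complete. In the \emph{data-rich regime} the minimax regret is of order $\sqrt{sdT}$ \citep{abbasi12,lattimore20}. In the \emph{data-poor regime}, an exploratory distribution makes the dimension-free rate $(sT)^{2/3}$ possible \citep{hao20,jang22}. \citet{hao21} obtained both rates for the Bayesian regret of information directed sampling. \citet{schwartz25} obtained both in the worst case, with an algorithm called SOIDS that is built on an optimistic posterior.

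The computational theory is much less developed. The known methods with a general $\sqrt{sdT}$ guarantee optimize or integrate over all supports. \citet{schwartz25} run a heuristic approximation of SOIDS, and they close by asking whether such an implementation can be justified theoretically. Behind this lies a question that has been unresolved since the first $\sqrt{sdT}$ bound: does \emph{any} efficient algorithm have these guarantees on large action sets?

We show that the answer is no. Our contributions are the following.
\begin{itemize}
\item In the data-rich regime, algorithms that make polynomially many oracle calls have regret $\widetilde\Omega(\sqrt{\min\{s^{1.02},d\}\,dT})$. To our knowledge, this is the first separation between efficient and unrestricted algorithms for sparse linear bandits. For $s\ge d^{0.99}$ it identifies the optimal oracle-efficient regret as $\widetilde\Theta(d\sqrt T)$.
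\item Fast matrix multiplication algorithms give further lower bounds. If the matrix multiplication exponent $\omega$ equals two, then the bound rises to almost $s^{3/4}\sqrt{dT}$ for $s\le\sqrt d$, and to almost $d\sqrt T$ for $s\ge d^{3/4}$.
\item The data-poor regime does not exist for oracle-efficient algorithms. Under all the assumptions of \citet{schwartz25}, their regret is $\Omega(\min\{T,\sqrt{sdT}\})$. We also prove an NP-hardness version of this result.
\end{itemize}

\section{Preliminaries}

\paragraph{Sparse linear bandits.}
An instance consists of a finite action set $\A\subset[-1,1]^d$ and a parameter $\theta_0\in\R^d$ with $\|\theta_0\|_0\le s$ and $\|\theta_0\|_1\le1$. In round $t$ the learner plays $A_t\in\A$ and observes $\ip{A_t}{\theta_0}$ plus independent standard Gaussian noise. Its regret is
\[
R_T=T\max_{a\in\A}\ip{a}{\theta_0}-\E\sum_{t=1}^T\ip{A_t}{\theta_0}.
\]

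\paragraph{The two regimes.}
Let $C_{\min}$ be the largest value of $\lambda_{\min}(\E_{a\sim\mu}[aa^\top])$ over distributions $\mu$ on $\A$. It is always at most one. We say that $\A$ has \emph{sparse optimal actions} if every $s$-sparse parameter has an $s$-sparse optimal action. Under this condition, SOIDS has regret
\begin{equation}\label{eq:minimax}
\tO\Bigl(\min\bigl\{\sqrt{sdT},\ (sT)^{2/3}C_{\min}^{-1/3}\bigr\}\Bigr).
\end{equation}
The first term is achievable on every action set \citep{abbasi12}.

\paragraph{Access to the action set.}
If time polynomial in $|\A|$ is allowed, then \eqref{eq:minimax} is not hard to attain. The second term is reached by an explore-then-commit method \citep{jang22}. For the first, phased elimination has regret $\tO(\sqrt{dT\log|\A|})$ \citep[Chapter 22]{lattimore20}, which suffices if $|\A|\le(3dT)^s$. Otherwise there is time to enumerate a $1/T$-net of the parameter space and keep one optimal action for each of its points. The computational question therefore concerns action sets that cannot be listed.

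\begin{definition}
A \emph{linear optimization oracle} for $\A$ maps each $y\in\R^d$ to a maximizer of $\ip ay$ over $a\in\A$. Its tie-breaking rule is fixed and is part of the instance. A \emph{$Q$-call algorithm} is a randomized learner that knows $d,s,T$, learns about $\A$ only through at most $Q$ adaptive oracle calls, and always plays an element of $\A$. It is \emph{oracle-efficient} if $Q$ is polynomial in $d$ and $T$.
\end{definition}

Running time is not restricted. For example, the learner may perform best subset selection, or sample exactly from a spike-and-slab posterior.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $|\xi|$ for the number of ones in a binary string $\xi$. In any Euclidean space, $\net$ denotes a fixed finite set of unit vectors with $\max_{z\in\net}\ip zv\ge\|v\|/2$ for all $v$. For a permutation $\pi$ of $[n]$, the matrix $U_\pi$ permutes the factors of $(\R^h)^{\otimes n}$. The exponent $\omega$ is the infimum of $\log_hp$ over all bilinear algorithms that multiply real $h\times h$ matrices, $h\ge2$, with $p$ multiplications.

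\section{Evasive sparse vectors}\label{sec:construction}

Our instances consist of a known set of short actions and one long action that is aligned with the parameter. The oracle returns the long action only for queries that are correlated with it. We therefore need a sparse parameter that is hard both to guess and to detect, in the geometry defined by the short actions.

\begin{definition}\label{def:evasive}
An \emph{evasive family} with parameters $(d_0,s_0,r_0,m_0,\kappa,\delta)$ consists of a fixed matrix $X$ with $d_0$ columns of norm at most one, and a random vector $\phi\in\R^{d_0}$, such that $u=X\phi$ satisfies:
\begin{enumerate}
\item[(i)] $\|\phi\|_0\le s_0$, $\|\phi\|_1\le\kappa$ and $\|u\|=1$ almost surely;
\item[(ii)] $\E[uu^\top]\preceq I/r_0$;
\item[(iii)] $\P[\ip uv^2>1/m_0]\le\delta$ for every fixed $v$ with $\|v\|\le1$.
\end{enumerate}
\end{definition}

When $\delta$ is negligible, such a family forces regret of order $\sqrt{r_0m_0T}$. To exceed the minimax rate we need $r_0m_0\gg s_0d_0$. Since $r_0\le d_0$, this requires $m_0\gg s_0$, which is impossible for orthonormal columns: $u$ then has squared correlation at least $1/s_0$ with one of them. The columns in the support of $\phi$ must cancel each other, and yet the rank of $X$ must stay close to $d_0$.

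We achieve this by restricting the Fourier basis to one layer of the Boolean cube. Fix an integer $\ell$ and $\beta\in\{0,1\}$, and let
\[
n=10\ell(1+\beta),\qquad \Lambda=\{\xi\in\{0,1\}^n:|\xi|=4\ell+6\ell\beta\},\qquad X_{\xi,x}=|\Lambda|^{-1/2}(-1)^{x\cdot\xi},
\]
where $\xi\in\Lambda$ and $x\in\{0,1\}^n$. Draw a uniformly random list of $5\ell$ disjoint ordered pairs from $[n]$, and call the other $10\ell\beta$ positions \emph{free}. For $\xi\in\{0,1\}^n$, let $J(\xi)\in\{0,1\}^{5\ell}$ list the parities of $\xi$ on the pairs, and let $\zeta(\xi)$ be the restriction of $\xi$ to the free positions. Let
\[
\I=\{(J,\zeta):|J|=4\ell,\ |\zeta|=6\ell\beta\}.
\]
Draw independent uniform signs $\sigma_{J,\zeta}$ for $(J,\zeta)\in\I$, set $\sigma_{J,\zeta}=0$ otherwise, and draw a uniform $y\in\{0,1\}^n$. Define a function on the whole cube by
\begin{equation}\label{eq:f}
f(\xi)=(2^{4\ell}|\I|)^{-1/2}\,(-1)^{y\cdot\xi}\,\sigma_{J(\xi),\zeta(\xi)} .
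\end{equation}
Writing $f(\xi)=\sum_x\widehat f(x)(-1)^{x\cdot\xi}$, we set $\phi=|\Lambda|^{1/2}\widehat f$. Then $u=X\phi$ is the restriction of $f$ to $\Lambda$.

Up to a character, $f$ sees each pair only through its parity, and so $\phi$ is sparse. On $\Lambda$, however, the $4\ell$ odd pairs use up all the available ones, so every even pair must read $00$. The restriction thus imposes an additional constraint at no cost in sparsity. A vector $v$ cannot be matched to this constraint without knowing the pairing, and there are $2^{\Omega(n\log n)}$ pairings. When $\beta=1$, the free positions move $\Lambda$ to the middle layer, which makes the rank of $X$ almost full.

\section{Main results}

\subsection{The data-rich regime}

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Suppose that $C\le s\le d$ and $d^4\le T\le Q\le s^{c\log\log s}$. For every $Q$-call algorithm, there is an instance on which
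\[
R_T\ \ge\ \frac{c}{\log^2Q}\sqrt{\min\{s^{1.02},d\}\,dT}.
\]
If $s\le\sqrt d$, then $1.02$ can be replaced by $1.08$.
\end{thm}

Take $s=\lceil d^\alpha\rceil$ for any fixed $\alpha\in(0,1)$, and take $T\ge d^4$ polynomial in $d$. For large $d$, Theorem~\ref{thm:main} covers every oracle-efficient algorithm, and shows that it misses the minimax rate by a power of $d$. If $s\ge d^{50/51}$, then the bound is $\widetilde\Omega(d\sqrt T)$, which matches the efficient algorithms that ignore sparsity.

The theorem also shows that worst-case guarantees are more expensive than Bayesian ones. For any known prior on sparse parameters, Thompson sampling has Bayesian regret $\tO(\sqrt{sdT})$ \citep{russo14} and makes one oracle call per round. The optimistic posteriors of \citet{zhang22}, \citet{neu24} and \citet{schwartz25} remove the Bayesian assumption by weighting each parameter according to its optimal reward. By Theorem~\ref{thm:main}, no approximation of these methods with polynomially many calls keeps the rate $\sqrt{sdT}$ on all action sets.

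\subsection{Lower bounds from matrix multiplication}

The exponents in Theorem~\ref{thm:main} come from one small tensor. Matrix multiplication tensors can be used in its place.

\begin{thm}\label{thm:omega}
For every $\varepsilon>0$ there are $c,C>0$ with the following property. Suppose that $C\le s\le d$ and $d^C\le T\le Q\le s^{c\log\log s}$. For every $Q$-call algorithm, there is an instance on which
\[
R_T\ge s^{\frac7{2\omega}-1-\varepsilon}\sqrt{dT}\quad\text{if }s\le\sqrt d,
\qquad\qquad
R_T\ge d^{1-\varepsilon}\sqrt T\quad\text{if }s\ge d^{3/4}\text{ and }\omega=2 .
\]
\end{thm}

In particular, an oracle-efficient algorithm with regret $\tO(s^{3/4-\varepsilon}\sqrt{dT})$ would disprove the conjecture that $\omega=2$.

\subsection{The data-poor regime}

The next result holds under all the assumptions of \citet{schwartz25}.

\begin{thm}\label{thm:poor}
Let $1\le s\le d$ and $T\le Q$. For every $Q$-call algorithm, there is an instance with sparse optimal actions and $C_{\min}\ge1/(8\log(64dQ))$ on which
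\[
R_T\ge\tfrac1{32}\min\{T,\sqrt{sdT}\}.
\]
\end{thm}

For polynomial $Q$, SOIDS has regret $\tO((sT)^{2/3})$ on these instances. Its average regret is small after $\tO(s^2)$ rounds, while an oracle-efficient algorithm needs $\Omega(sd)$ rounds. A polynomial dependence on $d$ remains necessary when the learner is given the code of the oracle.

\begin{thm}\label{thm:np}
There are a constant $\varepsilon>0$ and action sets $\A_\varphi\subseteq\{-1,0,1\}^d$, indexed by Boolean formulas $\varphi$ and with $d=\mathrm{poly}(|\varphi|)$, such that the following holds for $s=1$.
\begin{enumerate}
\item[(a)] Each $\A_\varphi$ has sparse optimal actions. Given $\varphi$, rational linear functions can be maximized over $\A_\varphi$ in deterministic polynomial time.
\item[(b)] Unless $\mathsf{NP}=\mathsf{RP}$, no randomized algorithm that is given $\varphi$ and runs in time $\mathrm{poly}(|\varphi|,T)$ has regret $O(d^\varepsilon T^{2/3})$ on all those $\A_\varphi$ for which $C_{\min}=1$.
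\end{enumerate}
\end{thm}

\section{Analysis}

This section derives Theorem~\ref{thm:main} from three lemmas, which are proved in Appendices~\ref{app:reduction} and~\ref{app:pairing}. Theorem~\ref{thm:omega} is proved in Appendix~\ref{app:omega}, and Theorems~\ref{thm:poor} and~\ref{thm:np} in Appendix~\ref{app:poor}.

\subsection{From evasive families to regret}

Adding independent copies of an evasive vector multiplies $s_0$ and $m_0$ by about the same factor. Placing the copies in random blocks of coordinates multiplies $d_0$ and $r_0$ by the same factor. One family therefore gives lower bounds for all larger $s$ and $d$.

\begin{lemma}\label{lem:reduction}
Suppose that there is an evasive family with $s_0\le s$ and $d_0\le d$. Let
\[
N=\lfloor s/s_0\rfloor,\qquad r=\lfloor d/d_0\rfloor\,r_0,\qquad m=\min\{Nm_0,r\},\qquad L=\log(40Q).
\]
If $40QN\delta\le1$, $m\ge(32L)^2$ and $N\kappa^2rm\le T\le Q$, then every $Q$-call algorithm has $R_T\ge\sqrt{rmT}/(64L)$ on some instance.
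\end{lemma}

\subsection{Random pairings}

Property (iii) concerns all vectors $v$, and it must hold with a failure probability that is smaller than any inverse polynomial in $2^n$. The next lemma says that, against a random pairing, an arbitrary vector does hardly better than a tensor product.

\begin{lemma}\label{lem:pairing}
Fix $h\ge2$ and $\gamma>1$. Let $M$ be a matrix with nonnegative entries, acting on $\R^h\otimes\R^h$, such that
\begin{equation}\label{eq:G}
\|M(a\otimes b)\|^2\le G\|a\|^2\|b\|^2\qquad\text{for all }a,b\in\R^h.
\end{equation}
For even $n$, let $\pi$ be a uniform permutation of $[n]$ and let $M_\pi=M^{\otimes n/2}U_\pi$. There are $c,n_0>0$, depending only on $h$ and $\gamma$, such that for $n\ge n_0$ and any vectors $v_\zeta\in(\R^h)^{\otimes n}$ with $\sum_\zeta\|v_\zeta\|^2\le1$,
\[
\P\Bigl[\sum_\zeta\|M_\pi v_\zeta\|^2>\gamma^nG^{n/2}\Bigr]\le e^{-cn\log n}.
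\]
\end{lemma}

This reduces property (iii) for our construction to an inequality for two vectors in the plane.

\begin{lemma}\label{lem:family}
There is an absolute constant $c>0$ such that, for all large $\ell$, the construction of Section~\ref{sec:construction} is an evasive family with
\[
d_0=2^n,\quad s_0=2^{n-5\ell},\quad r_0=|\Lambda|,\quad m_0=\frac{|\I|}{\ell^2}\Bigl(\frac{5^5}{1.01\cdot3^6}\Bigr)^{\ell},\quad\kappa^2=2^\ell s_0,\quad\delta=e^{-c\ell\log\ell}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Define
\[
\Gamma=\binom{5\ell}{4\ell}\binom{10\ell}{4\ell}\frac{2^{-15\ell}}{\ell^2}\Bigl(\frac{5^5}{1.01\cdot3^6}\Bigr)^{\ell}.
\]
Up to factors polynomial in $\ell$, the two binomial coefficients equal $(5^5/2^8)^\ell$ and $(5^{10}/(2^43^6))^\ell$. Since
\[
\frac{5^{20}}{2^{27}\,3^{12}}>1.337>1.333>1.01\cdot2^{0.4},
\]
we have $\Gamma\ge2^{0.4\ell}$ for large $\ell$. Below, $\gtrsim$ hides absolute constants.

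For the first claim, take $\beta=1$ and $\ell=\lfloor\frac1{20}\log_2s\rfloor$, so that $s_0\le d_0\le s\le d$. Here $m_0/s_0=\Gamma$ and $r_0=\binom n{n/2}\ge d_0/(n+1)$. In the notation of Lemma~\ref{lem:reduction},
\[
Nm_0\ge s\Gamma/2\gtrsim s^{1.02},\qquad r\gtrsim\frac d{\log s},\qquad\text{and hence}\qquad rm\gtrsim\frac{d\min\{s^{1.02},d\}}{\log^2s}.
\]

For the second claim, take $\beta=0$ and $\ell=\lfloor\frac15\log_2s\rfloor$, so that $s_0\le s$ and $d_0\le s^2\le d$. Here $r_0m_0/(s_0d_0)=\Gamma$. Also $N\le32$ and $r_0/m_0\ge16^\ell/\mathrm{poly}(\ell)$, so $m=Nm_0$ for large $\ell$. Therefore
\[
rm\ge sd\,\Gamma/4\gtrsim s^{1.08}d .
\]

It remains to check the conditions of Lemma~\ref{lem:reduction}. In both cases $\ell=\Theta(\log s)$, so $\delta\le s^{-c'\log\log s}$ for an absolute $c'>0$. As $N\le s$, we get $40QN\delta\le1$ when $c\le c'/2$ and $s$ is large. Next, $m\gtrsim s/\log s$ and $L=O(\log s\log\log s)$, so $m\ge(32L)^2$. Finally, $N\kappa^2\le2^\ell s\le d^2$ and $m\le r\le d$, so $N\kappa^2rm\le d^4\le T$. Lemma~\ref{lem:reduction} now gives both claims. \qed

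\section{Conclusion}

Neither of the two minimax rates of sparse linear bandits is attainable with polynomially many linear optimizations. An efficient version of SOIDS with the same guarantees must therefore rely on more structure in the action set, or on a stronger oracle.

Several questions remain. We have determined the optimal oracle-efficient rate only for $s\ge d^{50/51}$, and we have not optimized our exponents. For smaller $s$, we do not know whether $\mathrm{poly}(s)\sqrt{dT}$ is achievable. The number of calls excluded by Theorem~\ref{thm:main} is only slightly superpolynomial, and its instances are not designed to have sparse optimal actions. Finally, Theorem~\ref{thm:main} is a statement about black-box access, and we have no analogue of Theorem~\ref{thm:np} in the data-rich regime.

\appendix

\section{Related work}

Efficient algorithms for sparse linear bandits are known for special action sets such as the hypercube \citep{lattimore15}, and in the data-poor regime once an exploratory distribution is available \citep{hao20,jang22}. Theorems~\ref{thm:poor} and~\ref{thm:np} show that the existence of such a distribution is not enough. \citet{wang26} study a different problem, in which the actions are sparse and the parameter is not. For recent work on oracle-efficient algorithms without sparsity, see \citet{wei26}.

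\citet{dani08} observed that computing an optimistic action can be NP-hard, which is a statement about one algorithm. Lower bounds against all efficient algorithms are known for prediction with expert advice in an oracle model \citep{hazankoren16}, and for reinforcement learning with linear value functions \citep{kane22}. In sparse regression, conditional lower bounds are known for estimators that must be sparse \citep{zhang14} and, under conjectures on sparse PCA, for unrestricted ones \citep{buhai24,kelner24}. See \citet{chandra25} for an overview. Closest in spirit to Definition~\ref{def:evasive} is the work of \citet{kelner23}, who study small sets of vectors that correlate with every sparse combination of given features.

Several ingredients of our proofs have precedents. Hiding a long vector behind a ball is a classical way to prove oracle lower bounds in convex geometry \citep{brieden01}. Enforcing disjointness by fixing the total weight is the idea of fast subset convolution \citep{bjorklund07}. The underlying tensor is known as the W state, and its spectral norm was studied by \citet{wei03}. Our use of the middle layer was suggested by the non-rigidity of the Hadamard matrix \citep{alman17}. Lemma~\ref{lem:pairing} combines the multiplicativity of the spectral norm for nonnegative tensors \citep{zhu10} with a comparison to product vectors in the style of \citet{christandl09}. The projection in Appendix~\ref{app:omega} follows the idea of spectrum estimation \citep{keyl01}. The statistical part of Theorem~\ref{thm:poor} is a standard argument \citep{arias13,lattimore20}.

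\section{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

\paragraph{Adding copies.}
Let $b=\lfloor d/d_0\rfloor$, and let $\bar X$ be the matrix $I_b\otimes X$ padded with zero columns so that it has $d$ columns. Independently draw $N$ copies $\phi_j$ of $\phi$, uniform signs $\epsilon_j$, and uniform indices $i_j\in[b]$. Let
\[
\bar\phi=N^{-1/2}\sum_{j=1}^N\epsilon_j\,e_{i_j}\otimes\phi_j,\qquad w_j=\epsilon_j\,e_{i_j}\otimes X\phi_j,\qquad w=\bar X\bar\phi=N^{-1/2}\sum_{j=1}^Nw_j,
\]
where $\bar\phi$ is padded with zeros. Then $\|\bar\phi\|_0\le s$, $\|\bar\phi\|_1\le\sqrt N\kappa$ and $\E[ww^\top]=\E[w_1w_1^\top]\preceq I/r$.

The $w_j$ are independent symmetric unit vectors. Hence $\|w\|^2$ has mean one and variance at most $2\E\ip{w_1}{w_2}^2\le2/r$. Since $r\ge m\ge80$, Chebyshev's inequality gives
\begin{equation}\label{eq:norm}
\P\bigl[\tfrac12\le\|w\|^2\le\tfrac32\bigr]\ge0.9 .
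\end{equation}

Fix a unit vector $v$ and let $Z_j=\sqrt{m/N}\,\ip{w_j}v$. These variables are independent and symmetric, and $\sum_j\E Z_j^2\le m/r\le1$. By (iii) and $m\le Nm_0$, we have $\P[|Z_j|>1]\le\delta$. Let $Z_j'=Z_j\mathbf 1\{|Z_j|\le1\}$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\E\exp(\sum_jZ'_j)\le e$. With $\alpha=2L/\sqrt m\le1/16$, it follows that
\begin{equation}\label{eq:tail}
\P[\ip wv>\alpha]\le e^{1-2L}+N\delta\le\frac1{20Q}.
\end{equation}

\paragraph{The instance.}
Let $\Delta=\sqrt{r/T}/(2\alpha)=\sqrt{rm/T}/(4L)$ and $\theta_0=\Delta\bar\phi$. The assumption on $T$ gives $\|\theta_0\|_1\le1$. Define
\[
\A_0=\{\alpha\bar X^\top z:z\in\net\},\qquad a^*=\tfrac12\bar X^\top w .
\]
On the event in \eqref{eq:norm}, let $\A=\A_0\cup\{a^*\}$, and otherwise let $\A=\A_0$. The columns of $\bar X$ have norm at most one, so $\A\subset[-1,1]^d$. The oracle breaks ties by a fixed order on $\A_0$, with $a^*$ last.

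The action $\alpha\bar X^\top z$ has mean reward $\alpha\Delta\ip zw$. On the event in \eqref{eq:norm} this is at most $\Delta/8$, while $a^*$ has mean reward $\Delta\|w\|^2/2\ge\Delta/4$.

\paragraph{The long action is not found.}
To an oracle query $y$ we associate the \emph{probe} $\bar Xy$. To an attempted action $a$ we associate the probe $(\bar X^\top)^+a$, where $+$ denotes the pseudoinverse. A probe $v$ \emph{exposes} $w$ if $\ip wv>\alpha\|v\|$.

If the probe $v=\bar Xy$ does not expose $w$, then $\ip{a^*}y\le\alpha\|v\|/2\le\max_{a\in\A_0}\ip ay$, so the oracle answers as it would for $\A_0$. If the learner plays $a^*$, then the probe is $w/2$, because $w$ lies in the range of $\bar X$. This probe exposes $w$ whenever $a^*$ is part of the instance.

Consider the \emph{reduced run}, in which the oracle answers according to $\A_0$ and attempted actions outside $\A_0$ are replaced by a fixed element of $\A_0$. It has at most $Q+T\le2Q$ probes, and it coincides with the real run until the first exposure. Let $P_w$ be its law given $w$, including the learner's random seed. Let $P_0$ be its law when the rewards are pure noise, which does not depend on $w$.

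Let $E_w$ be the event that some probe exposes $w$. By \eqref{eq:tail} and a union bound, $\E_wP_0(E_w)\le0.1$. Write $A_t=\alpha\bar X^\top z_t$ with $z_t\in\net$. The chain rule for relative entropy gives
\[
\E_w\KL(P_0\|P_w)=\frac{\alpha^2\Delta^2}2\sum_{t=1}^T\E_{P_0}\bigl[z_t^\top\E[ww^\top]z_t\bigr]\le\frac{\alpha^2\Delta^2T}{2r}=\frac18 .
\]
By the inequalities of Pinsker and Jensen, $\E_wP_w(E_w)\le0.1+0.25$.

Thus, with probability at least $1/2$, the event in \eqref{eq:norm} holds and no exposure occurs. The learner then loses at least $\Delta/8$ in every round. The regret averaged over the instances is at least $T\Delta/16=\sqrt{rmT}/(64L)$, so some instance has at least this regret. \qed

\section{Analysis of the evasive family}\label{app:pairing}

\subsection{Proof of Lemma~\ref{lem:pairing}}

\paragraph{The first moment.}
Let $B=\E[M_\pi^\top M_\pi]$. This matrix is positive semidefinite, has nonnegative entries, and commutes with every $U_{\pi'}$. By the Perron--Frobenius theorem, its top eigenvalue has a nonnegative eigenvector. Averaging this vector over all permutations gives a nonzero top eigenvector that is permutation invariant.

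The \emph{type} of a string in $[h]^n$ is its empirical distribution $\tau$. There are at most $(n+1)^h$ types. The normalized indicators $g_\tau$ of the type classes form an orthonormal basis of the invariant vectors, so
\[
\|B\|\le\sum_\tau g_\tau^\top Bg_\tau .
\]
The class of $\tau$ has at least $(n+1)^{-h}e^{nH(\tau)}$ elements, where $H$ is the entropy. Let $a=(\sqrt{\tau_i})_{i\in[h]}$, which is a unit vector. The vector $a^{\otimes n}$ is nonnegative and equals $e^{-nH(\tau)/2}$ on the class of $\tau$. Hence $0\le g_\tau\le(n+1)^{h/2}a^{\otimes n}$ entrywise. Since $B$ has nonnegative entries,
\[
g_\tau^\top Bg_\tau\le(n+1)^h\,(a^{\otimes n})^\top Ba^{\otimes n}=(n+1)^h\|M(a\otimes a)\|^n\le(n+1)^hG^{n/2}.
\]
We conclude that for every $v$,
\begin{equation}\label{eq:first}
\E\|M_\pi v\|^2\le(n+1)^{2h}G^{n/2}\|v\|^2 .
\end{equation}

\paragraph{Higher moments.}
Suppose that a second matrix $M'$, acting on $\R^{h'}\otimes\R^{h'}$, satisfies \eqref{eq:G} with constant $G'$. Regard $M\otimes M'$ as acting on $\R^{hh'}\otimes\R^{hh'}$, and apply it to $a\otimes b$, where $a=\sum_ie_i\otimes a_i$ and $b=\sum_je_j\otimes b_j$. The $k$th block of the result is $\sum_{i,j}M_{k,ij}M'(a_i\otimes b_j)$. As $M$ is nonnegative, this block has norm at most
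\[
\sqrt{G'}\sum_{i,j}M_{k,ij}\|a_i\|\|b_j\| .
\]
Applying \eqref{eq:G} to the vectors $(\|a_i\|)_i$ and $(\|b_j\|)_j$ shows that $M\otimes M'$ satisfies \eqref{eq:G} with constant $GG'$.

By induction, the nonnegative matrix $M^{\otimes q}$ satisfies \eqref{eq:G} with constant $G^q$. Regard $v^{\otimes q}$ as an element of $(\R^{h^q})^{\otimes n}$ by grouping the $q$ copies of each factor. Then $\|(M^{\otimes q})_\pi v^{\otimes q}\|=\|M_\pi v\|^q$, and \eqref{eq:first} applied to $M^{\otimes q}$ gives
\[
\E\|M_\pi v\|^{2q}\le(n+1)^{2h^q}G^{qn/2}\|v\|^{2q}.
\]
By Minkowski's inequality, the $q$th moment of $\sum_\zeta\|M_\pi v_\zeta\|^2$ is at most $(n+1)^{2h^q}G^{qn/2}$. Take $q=\lfloor\log n/(2\log h)\rfloor$. Markov's inequality bounds the probability in the lemma by $(n+1)^{2\sqrt n}\gamma^{-nq}$, which is at most $e^{-cn\log n}$ for large $n$. \qed

\subsection{Proof of Lemma~\ref{lem:family}}

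\paragraph{Property (i).}
The columns of $X$ are unit vectors. The function $(-1)^{y\cdot\xi}f(\xi)$ is unchanged when both bits of a pair are flipped. Its Fourier coefficients therefore vanish unless $x$ is constant on every pair, so $\|\phi\|_0\le2^{n-5\ell}=s_0$.

Each value of $(J,\zeta)$ is taken by $2^{5\ell}$ strings, so $\sum_\xi f(\xi)^2=2^\ell$. By Parseval's identity, $\|\phi\|^2=|\Lambda|2^{-n}2^\ell\le2^\ell$. Hence $\|\phi\|_1^2\le2^\ell s_0$.

If $\xi\in\Lambda$ and $f(\xi)\ne0$, then $\xi$ has exactly $4\ell$ ones in the paired positions and exactly $4\ell$ odd pairs. All its even pairs therefore read $00$. Let $\psi_J$ be the tensor product, over the pairs, of $(e_0\otimes e_1+e_1\otimes e_0)/\sqrt2$ for the pairs marked by $J$ and $e_0\otimes e_0$ for the others. Extending $u$ by zero outside $\Lambda$, we obtain from \eqref{eq:f} that
\begin{equation}\label{eq:u}
u=|\I|^{-1/2}D_y\sum_{(J,\zeta)\in\I}\sigma_{J,\zeta}\ \psi_J\otimes e_\zeta,
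\end{equation}
where $D_y$ is diagonal with entries $(-1)^{y\cdot\xi}$. The summands are orthonormal, so $\|u\|=1$.

\paragraph{Property (ii).}
Averaging over $y$ makes $\E[uu^\top]$ diagonal. The law of the pairs is invariant under permutations of $[n]$, and these act transitively on $\Lambda$, so the diagonal is constant. Its sum is one, so $\E[uu^\top]=I/|\Lambda|$.

\paragraph{Property (iii).}
Define a nonnegative matrix $M$ on $\R^2\otimes\R^2$ by
\[
M(a\otimes b)=\Bigl(a_0b_0,\ \sqrt{3/2}\,(a_0b_1+a_1b_0)\Bigr).
\]
We claim that \eqref{eq:G} holds with $G=9/5$. It suffices to consider $a=(\cos\vartheta,\sin\vartheta)$ and $b=(\cos\vartheta',\sin\vartheta')$ with $\vartheta,\vartheta'\in[0,\pi/2]$. With $t=\cos(\vartheta+\vartheta')$, we have $0\le a_0b_0\le(1+t)/2$, and so
\[
\|M(a\otimes b)\|^2\le\tfrac14(1+t)^2+\tfrac32(1-t^2)=\tfrac95-\tfrac54\bigl(t-\tfrac15\bigr)^2 .
\]

Fix $v$ with $\|v\|\le1$ and extend it by zero outside $\Lambda$. Condition on $y$ and on the set of free positions, and write $D_yv=\sum_\zeta v_\zeta\otimes e_\zeta$. The list of pairs is then given by a uniform permutation $\pi$ of the other $10\ell$ positions. Coordinate $J$ of $M_\pi v_\zeta$ equals $3^{|J|/2}\ip{\psi_J}{v_\zeta}$. Apply Lemma~\ref{lem:pairing} with $10\ell$ factors and $\gamma=1.01^{1/10}$. Except with probability $e^{-\Omega(\ell\log\ell)}$,
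\[
\frac1{|\I|}\sum_{(J,\zeta)\in\I}\ip{\psi_J}{v_\zeta}^2\le\frac{3^{-4\ell}}{|\I|}\sum_\zeta\|M_\pi v_\zeta\|^2\le\frac{3^{-4\ell}\,1.01^\ell\,(9/5)^{5\ell}}{|\I|}=\frac1{\ell^2m_0}.
\]
On this event, \eqref{eq:u} and Hoeffding's inequality for the signs $\sigma_{J,\zeta}$ show that $\ip uv^2>1/m_0$ has probability at most $2e^{-\ell^2/2}$. \qed

\section{Proof of Theorem~\ref{thm:omega}}\label{app:omega}

Fix a small $\eta>0$. By taking tensor powers of a nearly optimal algorithm, we can choose $h$ and $p$ with $2p\le h^{\omega+\eta}$ such that $h\times h$ matrices can be multiplied with $p$ multiplications. This means that there are unit vectors $a_\nu,b_\nu\in\R^h\otimes\R^h$ and scalars $\mu_{\nu ik}$ with
\begin{equation}\label{eq:mm}
\sum_{j=1}^h(e_i\otimes e_j)\otimes(e_k\otimes e_j)=\sum_{\nu=1}^p\mu_{\nu ik}\,a_\nu\otimes b_\nu\qquad\text{for all }i,k\in[h].
\end{equation}
We call the two factors of $\R^h\otimes\R^h$ outer and inner. For even $n$, we identify $(\R^h\otimes\R^h)^{\otimes n}$ with the product of an outer and an inner copy of $(\R^h)^{\otimes n}$.

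\paragraph{A sparse vector.}
Let $X_0$ have as its columns the $(2p)^n$ tensor products of $n$ vectors taken from $\{a_\nu,b_\nu\}_{\nu\le p}$. Let $\sigma$ be a vector in the outer space with independent uniform entries $\pm h^{-n/2}$. For a uniform permutation $\pi$, define the inner unit vector
\[
\psi_\pi=U_\pi^\top\Bigl(h^{-1/2}\sum_je_j\otimes e_j\Bigr)^{\otimes n/2}.
\]
Expand $\sigma$ in the standard basis and apply \eqref{eq:mm} to each pair of $\pi$. This writes $\sigma\otimes\psi_\pi$ as a combination of at most $p^{n/2}$ columns of $X_0$. The coefficients have $\ell_1$-norm at most $C_\eta^n$, for a constant $C_\eta$.

\paragraph{Flattening the covariance.}
We use the following standard facts \citep[Lectures 4 and 6]{fulton91}. Under the matrices $U_\pi$, the space $(\R^h)^{\otimes n}$ is an orthogonal sum of isotypic components, indexed by the partitions $\lambda=(\lambda_1,\dots,\lambda_h)$ of $n$ into at most $h$ parts. The sum $\Omega=\sum_{i<j}U_{(ij)}$ acts on component $\lambda$ as the scalar
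\[
\tfrac12\sum_i\lambda_i(\lambda_i-2i+1)\ \ge\ \frac{n^2}{2h}+\tfrac12\sum_i(\lambda_i-n/h)^2-hn .
\]
The irreducible representation $\lambda$ has dimension at least $(n+h)^{-h^2}n!/\prod_i\lambda_i!$.

The value of $\ip{\psi_\pi}{U_{(ij)}\psi_\pi}$ is $1$ if $i$ and $j$ are paired, and $1/h$ otherwise. Hence $\ip{\psi_\pi}{\Omega\psi_\pi}\le n/2+n^2/(2h)$. If we weight each $\lambda$ by the squared norm of the component of $\psi_\pi$, then $\sum_i(\lambda_i-n/h)^2$ has mean at most $3hn$. Let $\Pi$ be the projection onto the components where this sum is at most $6hn$. By Markov's inequality, $\|\Pi\psi_\pi\|^2\ge1/2$, and this norm does not depend on $\pi$. By Stirling's formula, each retained irreducible representation has dimension at least $h^n/\mathrm{poly}(n)$.

Let $X=(I\otimes\Pi)X_0$, $\bar\psi=\Pi\psi_\pi/\|\Pi\psi_\pi\|$ and $u=\sigma\otimes\bar\psi$. Property (i) holds with $d_0=(2p)^n$, $s_0=p^{n/2}$ and $\kappa=\sqrt2C_\eta^n$.

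The matrix $\E[\bar\psi\bar\psi^\top]$ has trace one and commutes with all permutations. The eigenspace of each nonzero eigenvalue is thus an invariant subspace of the range of $\Pi$, and has dimension at least $h^n/\mathrm{poly}(n)$. All eigenvalues are therefore at most $\mathrm{poly}(n)h^{-n}$. Since $\E[\sigma\sigma^\top]=h^{-n}I$, property (ii) holds with $r_0=h^{2n}/\mathrm{poly}(n)$.

\paragraph{Property (iii).}
Write $v=\sum_\zeta e_\zeta\otimes v_\zeta$. Apply Lemma~\ref{lem:pairing} to the vectors $\Pi v_\zeta$, with $M(a\otimes b)=h^{-1/2}\ip ab$, $G=1/h$ and $\gamma=h^\eta$. Except with probability $e^{-\Omega(n\log n)}$,
\[
h^{-n}\sum_\zeta\ip{\bar\psi}{v_\zeta}^2\le2h^{-n}\sum_\zeta\ip{\psi_\pi}{\Pi v_\zeta}^2\le2h^{-(3/2-\eta)n}.
\]
Hoeffding's inequality for $\sigma$ gives (iii) with $m_0=h^{(3/2-\eta)n}/(2n^2)$ and $\delta=e^{-\Omega(n\log n)}$.

\paragraph{Choosing $n$.}
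Let $z=\min\{s^2,d\}$, and let $n$ be the largest even integer with $h^{(\omega+\eta)n}\le z$. Then $d_0\le z$ and $s_0\le\sqrt z$. For large $s$, the quantities in Lemma~\ref{lem:reduction} satisfy
\[
r\ge d\,z^{2/\omega-1-O(\eta)},\qquad Nm_0\ge s\,z^{3/(2\omega)-1/2-O(\eta)},
\]
with absolute constants in $O(\eta)$. If $s\le\sqrt d$, then $m\ge s^{3/\omega-O(\eta)}$, and so $rm\ge d\,s^{7/\omega-2-O(\eta)}$. If $\omega=2$ and $s\ge d^{3/4}$, then $r\ge m\ge d^{1-O(\eta)}$.

In both cases $n=\Theta(\log s)$, $\kappa$ is polynomial in $d$, and $m$ is at least a power of $s$. The conditions of Lemma~\ref{lem:reduction} therefore hold for suitable $c$ and $C$. Since $64L\le s^\eta$ for large $s$, taking $\eta$ small in terms of $\varepsilon$ proves the theorem. \qed

\section{The data-poor regime}\label{app:poor}

Let $H_1,\dots,H_{d'}\in\{\pm1\}^d$, with $d\le d'\le2d$, be the rows of a Hadamard matrix restricted to $d$ columns. Write $\odot$ for the entrywise product. For any sign vector $\sigma$, the uniform distribution on $\{\sigma\odot H_j\}_j$ has second moment matrix $I$.

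\subsection{Proof of Theorem~\ref{thm:poor}}

Let $\A_0$ consist of $\net$ and all $s$-sparse vectors in $\{-1,0,1\}^d$. Let $\rho=\sqrt{2\log(64dQ)}$, draw $\sigma\in\{\pm1\}^d$ uniformly, and set
\[
\A=\A_0\cup\{\sigma\odot H_j/(2\rho):j\le d'\}.
\]
Ties are broken by a fixed order in which $\A_0$ comes first. We have $C_{\min}\ge1/(4\rho^2)$. The sign vector of any $s$-sparse parameter is an optimal action, so $\A$ has sparse optimal actions.

Take $s$ disjoint groups of $q=\lfloor d/s\rfloor\ge d/(2s)$ coordinates, and let $\Delta=\min\{1/s,\frac14\sqrt{d/(sT)}\}$. Draw $\theta_0$ independently of $\sigma$, and independently across groups. Each group is zero with probability $1/2$. Otherwise it has a single entry $\pm\Delta$, with uniform position and sign. The expected optimal reward is $s\Delta/2$.

In the reduced run, the oracle answers according to $\A_0$, and an attempted action is replaced by zero unless it lies in $[-1,1]^d$ and has norm at most $\sqrt s$. Let $P_\theta$ be its law under the parameter $\theta$, and let $\bar A=T^{-1}\sum_tA_t$. Let $W_g$ be the sum of $A_{t,i}^2$ over all rounds $t$ and all $i$ in group $g$, so that $\sum_gW_g\le sT$. Let $\theta^{-g}$ be $\theta_0$ with group $g$ set to zero. By the chain rule,
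\[
k_g:=\E\bigl[\KL(P_{\theta^{-g}}\|P_{\theta_0})\mid g\text{ nonzero}\bigr]=\frac{\Delta^2}{2q}\E[W_g\mid g\text{ zero}]\le\frac{\Delta^2}q\E W_g .
\]
Thus $\sum_gk_g\le s/8$. The sign in group $g$ is independent of its position and of $\theta^{-g}$. By Pinsker's inequality, group $g$ therefore contributes at most $\frac\Delta2\sqrt{2k_g}$ to $\E\ip{\bar A}{\theta_0}$. Summing over groups gives $\E\ip{\bar A}{\theta_0}\le s\Delta/4$. The reduced run has average regret at least $Ts\Delta/4$.

The reduced run is independent of $\sigma$. By Hoeffding's inequality, the probability that one of its queries or attempted actions $v$ satisfies $\ip{\sigma\odot H_j}v>\rho\|v\|$ for some $j$ is at most $4dQe^{-\rho^2/2}=1/16$. Outside this event the real and reduced runs coincide. Indeed, the oracle answers agree, and an action in $\A\setminus\A_0$ can be attempted only if $\sqrt d\le\rho$, in which case it has norm at most $1/2$ and is not replaced.

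The regret of either run lies in $[0,2Ts\Delta]$. The real run thus has average regret at least $Ts\Delta/8\ge\frac1{32}\min\{T,\sqrt{sdT}\}$. \qed

\subsection{Proof of Theorem~\ref{thm:np}}

We use the following list-decodable codes \citep{sudan01}. For every $k$ there is an injective map $\mathrm{Enc}:\{0,1\}^k\to\{\pm1\}^d$, with $d=\mathrm{poly}(k)$, that is computable in polynomial time. Given $z\in\{\pm1\}^d$, one can list in polynomial time all $x$ with $\ip{\mathrm{Enc}(x)}z\ge d/k$.

Let $\varphi$ have $k$ variables, where $k$ is made large by adding dummy variables. Let $K=\lceil d/k\rceil\le2d/k$, and define
\[
\A_\varphi=\{a\in\{-1,0,1\}^d:\|a\|_0\le K\}\ \cup\ \{\mathrm{Enc}(x)\odot H_j:\varphi(x)=1,\ j\le d'\}.
\]
This set contains all $\pm e_i$, so it has sparse optimal actions. If $\varphi$ is satisfiable, then $C_{\min}=1$. Membership in $\A_\varphi$ can be decided in polynomial time by list decoding.

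\paragraph{Part (a).}
Given $y\in\mathbb Q^d$ and $t\ge0$, let $z(t)$ have entries $\mathrm{sign}(y_i)\mathbf 1\{|y_i|>t\}$, so that $y=\int_0^\infty z(t)\,dt$. The best $K$-sparse action is found by sorting, and has value $\int_0^\infty\min\{K,\|z(t)\|_0\}\,dt$.

Suppose that $a=\mathrm{Enc}(x)\odot H_j$ has a larger value. Then $\ip a{z(t)}>\min\{K,\|z(t)\|_0\}$ for some $t$. Since $\ip a{z(t)}\le\|z(t)\|_0$, this forces $\ip a{z(t)}>K\ge d/k$. Fill the zeros of $z(t)$ either all with $+1$ or all with $-1$. One of the two resulting sign vectors $z$ satisfies $\ip az>d/k$, so list decoding $z\odot H_j$ finds $x$.

There are at most $d+1$ distinct vectors $z(t)$. Hence $O(d^2)$ list decodings, each followed by evaluating $\varphi$ on the list, find every action that beats the best sparse one.

\paragraph{Part (b).}
Choose $\varepsilon>0$ such that $d^\varepsilon\le k^{1/4}$ for large $k$, and suppose that an algorithm as in (b) exists. Simulate it for $T=\lfloor k/8\rfloor$ rounds, with $\theta_0$ uniform on $\{\pm e_i\}_{i\le d}$. Play zero whenever it exceeds its time bound or proposes an action outside $\A_\varphi$. Record the average mean reward $\ip{\bar A}{\theta_0}\in[-1,1]$.

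If $\varphi$ is satisfiable, then $\E\ip{\bar A}{\theta_0}\ge1-O(k^{1/4}T^{-1/3})\ge3/4$ for large $k$.

If $\varphi$ is unsatisfiable, then all played actions are $K$-sparse. With $P_0$ denoting the law under pure noise,
\[
\E_{\theta_0}\KL(P_0\|P_{\theta_0})\le\frac{TK}{2d}\le\frac18 .
\]
Under $P_0$ the actions are independent of $\theta_0$, so Pinsker's inequality gives $\E\ip{\bar A}{\theta_0}\le1/2$.

A constant number of independent simulations therefore decides satisfiability with bounded error. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$. \qed

\end{document}
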